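# Causality in extremes of time series without a common clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery in time series normally requires knowing which observations are simultaneous. We show that for a large class of heavy-tailed series this knowledge is unnecessary. Each series is read $n$ times, at its own unknown non-random times with bounded gaps, and only ranks are used. The two records overlap for at least $n^{2/3}$ time units, at an unknown position.

The model is a stable nonlinear autoregression. Its noise is non-negative, with regular densities and polynomial tails, and its links are non-negative and grow at least like a power. Feedback, unequal tail indices and any finite number of hidden series are allowed. We construct a causal tail coefficient that, with probability tending to one, equals one exactly when the first series is an ancestor of the second. This requires that one of the two depends on its own last value, or that the second is read without gaps.

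The main step is a theorem that aligns geometrically mixing records under an arbitrarily weak positive covariance condition. In a two-series benchmark, the smallest effect whose direction can be learned is $(\log n)^{-1/2}$, up to powers of $\log\log n$, and our coefficient attains this rate. All results are asymptotic.

**Keywords:** Granger causality, causal tail coefficient, dating uncertainty, time warping, hidden confounders, heavy tails

## 1 Introduction

Causal inference for time series starts from the principle that a cause comes before its effect (Granger, 1969). To apply it, one must place the series on a single time axis. Often this axis is missing. In palaeoclimatology, for example, records are indexed by depth, and their dating errors distort estimates of both dependence and causality (Haam and Huybers, 2010; Rehfeld and Kurths, 2014; Smirnov et al., 2017).

Extremes offer a different asymmetry. An extreme of the cause produces an extreme of the effect, whereas the effect also has extremes of its own. Gnecco et al. (2021) turned this into the causal tail coefficient, and Bodik et al. (2021) carried it over to time series. The latter authors also suggested using extremes to synchronize two series, and left this for future work.

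We prove that, in the models of Section 2, extremes can both synchronize two undated records and determine the causal relation between them. The offset between the records may be comparable to their length, and it may change at every step. We also determine how much statistical power is lost with the clock.

The rest of this section reviews earlier work and explains the idea. Section 2 gives the models and the main results. Section 3 treats real-valued noise and the limits of what is possible. Section 4 constructs the alignment. Appendix A contains auxiliary propositions, and Appendix B the proofs of the theorems.

### 1.1 Existing work on the causal tail coefficient and on uncertain timing

Bodik et al. (2021) study

$$\Gamma^{time}_{\mathbf X\to\mathbf Y}(p)=\lim_{u\uparrow1}\mathbb E\big[\max\{F_Y(Y_0),\dots,F_Y(Y_p)\}\mid F_X(X_0)>u\big].$$

In their heavy-tailed autoregressions, with $p$ at least the order, it equals one exactly when $\mathbf X$ causes $\mathbf Y$. Their theorem on hidden common causes concerns linear models with a common tail index. They note that a heavier-tailed confounder can make the coefficient equal to one in both directions.

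Later work treats covariates (Pasche et al., 2023), general nonlinear dynamics (Bodik and Pasche, 2024), unequal tails (Leimenstoll and Schienle, 2026) and limit distributions (Bücher and Krali, 2026). All of it uses paired or commonly dated observations. Gissibl et al. (2021) and Routh (2026) exploit the fact that, in positive models, a cause bounds its effect from below. We use the same fact.

Smirnov et al. (2017) study how a Granger-type ratio behaves under dating errors. Haam and Huybers (2010) test for covariance between uncertainly dated series, and warn that adjusting the time axis can make unrelated records agree. Basu and Sly (2014) proved a strong form of this phenomenon: with positive probability, a random binary sequence embeds into an independent one with bounded gaps. We know of no earlier consistency theorem for causal discovery under arbitrary unknown clocks with bounded gaps.

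Two of our tools come from the problem of detecting a path in a noisy lattice. Our lower bound uses the second-moment method with unpredictable paths, as in Arias-Castro et al. (2008), who build on Häggström and Mossel (1998). Our alignment statistic adapts multilinear forms from polymer theory (Lacoin, 2010; Berger and Lacoin, 2017). Chatterjee and Zeitouni (2018) used related forms for path detection. In that problem every lattice site carries its own independent observation. Here the $n^2$ candidate pairings share only $2n$ dependent observations.

### 1.2 Motivating example and the main idea

Consider

$$\begin{aligned}
Z_t&=\tfrac12Z_{t-1}+\varepsilon^Z_t,\\
X_t&=\tfrac12X_{t-1}+\tfrac12Z_{t-1}+\varepsilon^X_t,\\
Y_t&=\tfrac12Y_{t-1}+\tfrac12Z_{t-1}+\sqrt{X_{t-5}}+\varepsilon^Y_t,
\end{aligned}$$

with Pareto noise of index 1 for the hidden series $\mathbf Z$ and of index 2 for the others. Without looking at the values, someone deletes observations from $\mathbf X$ and from $\mathbf Y$, never ten in a row, and removes the dates. We want to decide whether the term $\sqrt{X_{t-5}}$ is present.

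We first count exceedances in blocks. Counts from overlapping blocks are positively correlated, but the correlation can be far too weak to justify a search for the best alignment. We therefore sum over alignments, with weights that give every time scale an equal share. The resulting statistic is rarely large for two simultaneous stretches, but it is much more rarely large for distant ones. Long increasing chains of large values then locate simultaneous parts of the records.

After this, we look for extremes of $\mathbf X$ with no extreme of $\mathbf Y$ nearby. If $\mathbf X$ causes $\mathbf Y$, there are none. Otherwise the noise of $\mathbf X$ produces some, even when it is much lighter than the confounder.

### 1.3 Preliminaries and notation

For a stationary pair with continuous margins, put $U_t=1-F_X(X_t)$ and $V_t=1-F_Y(Y_t)$. These variables are uniform, and they are small at extremes.

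We write $\beta(h)$ for the $\beta$-mixing coefficient at distance $h$, with $\beta(0)=1$. A process is *geometrically mixing* if $\beta(h)\le Ce^{-ch}$. Positive constants $c,C$ may change between occurrences and depend only on the model and on the gap bound $L$ below. Inequalities involving $n$ are meant for large $n$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$, uniformly over the admissible clocks. Throughout,

$$\lambda=\lceil\log\log n\rceil,\qquad \tau_X=n^{-1/\lambda},\qquad \tau_Y=n^{-1/\lambda^2}.$$

## 2 The causal tail coefficient for undated records

### 2.1 Models

**Definition 1 (Heavy-tailed network).** Let

$$W^k_t=f_k(\mathbf W_{t-1},\dots,\mathbf W_{t-q})+\varepsilon^k_t,\qquad k=1,\dots,d.$$

The functions $f_k$ are measurable. The variables $\varepsilon^k_t$ are independent, with laws depending only on $k$. Write $z_{l,h}$ for the argument of $f_k$ that holds $W^l_{t-h}$. We assume:

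- **(A1)** Each noise law has a density that is bounded away from zero on compact subsets of some half-line $(x_0,\infty)$. For some $A\ge1$ and all large $x$, we have $\mathbb P(\varepsilon^k_0>x)\ge x^{-A}$ and $\mathbb P(|\varepsilon^k_0|>x)\le x^{-1/A}$.
- **(A2)** $|f_k(z)|\le C+\sum_{l,h}\alpha_{k,l,h}|z_{l,h}|$, where the $\alpha_{k,l,h}\ge0$ are the coefficients of a stable VAR($q$) model.

There is an edge $l\to k$ at lag $h$ if $f_k$ depends on $z_{l,h}$. The network is *positive* if, in addition:

- **(A3)** The noise is non-negative, and each $f_k$ is a map from $[0,\infty)^{dq}$ to $[0,\infty)$. There are $\kappa\in(0,1]$ and $x_1\ge1$ such that, for every edge, $f_k(z)\ge z_{l,h}^\kappa$ whenever $z_{l,h}\ge x_1$.

We work with the stationary Markov solution, which exists by Proposition 1. Let $\mathbf X$ and $\mathbf Y$ be two distinct components. All others may be hidden. We say that $\mathbf X$ *causes* $\mathbf Y$ if a directed path leads from $\mathbf X$ to $\mathbf Y$. For two series this is the notion used by Bodik et al. (2021).

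The links need not be additive, monotone or continuous, and they may act only above a threshold. Regular variation is not required. The example of Section 1.2 is a positive network.

**Definition 2 (Undated records).** A *clock* is a non-random increasing sequence of integers, indexed by $\mathbb Z$, with gaps at most $L$. For clocks $a,b$ and strictly increasing functions $\varphi,\psi$, we observe

$$x_i=\varphi(X_{a_i}),\qquad y_j=\psi(Y_{b_j}),\qquad 1\le i,j\le n.$$

The overlap $O=[a_1,a_n]\cap[b_1,b_n]$ has length at least $n^{2/3}$. None of $a,b,L,\varphi,\psi,O$ is known.

Random clocks that are independent of the network are covered by conditioning. To ensure that a response cannot fall entirely between two readings, we use the following condition.

- **(G)** Either $\mathbf X$ or $\mathbf Y$ has an edge to itself at lag 1, or all gaps of $b$ equal 1.

### 2.2 Causal direction

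Let $\hat u_i=n^{-1}\#\{i':x_{i'}>x_i\}$, and define $\hat v_j$ in the same way from $y$. Section 4 constructs from these ranks a relation $i\sim j$, read as "$x_i$ is matched with $y_j$". It replaces the window of lags $0,\dots,p$ in $\Gamma^{time}$.

**Definition 3.** Reading $i$ is *extreme* if $\hat u_i\le\tau_X$. It is *answered* if $\hat v_j\le\tau_Y$ for some $j$ with $i\sim j$. A *run* is a set of $\lceil\sqrt n\rceil$ consecutive indices in $\{1,\dots,n\}$. With $0/0=0$, define

$$\hat\Gamma_{\mathbf X\to\mathbf Y}=\max_{\text{runs }R}\frac{\#\{i\in R: i\text{ is extreme and answered}\}}{\#\{i\in R:i\text{ is extreme}\}}.$$

The coefficient is computable in polynomial time and uses no information about the model.

**Theorem 1.** *Consider undated records from a positive heavy-tailed network, and assume (G). If $\mathbf X$ causes $\mathbf Y$, then $\hat\Gamma_{\mathbf X\to\mathbf Y}=1$ w.o.p.*

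**Theorem 2.** *Consider undated records from any heavy-tailed network. If $\mathbf X$ does not cause $\mathbf Y$, then $\hat\Gamma_{\mathbf X\to\mathbf Y}<1$ w.o.p.*

Both are proved in Appendix B. A union bound over pairs gives the following.

**Consequence 1.** *Suppose that some components of a positive heavy-tailed network are recorded, each on its own clock, and that every pair of records satisfies Definition 2. Suppose that each recorded component has an edge to itself at lag 1. Then, w.o.p., the ordered pairs with $\hat\Gamma=1$ are exactly those joined by a directed path.*

In particular, feedback is distinguished from hidden confounding, even when the confounder has the heaviest tail.

## 3 Properties and extensions

### 3.1 Real-valued noise

When the noise takes both signs, a response is occasionally cancelled. The coefficient still separates the two cases if no ancestor of $\mathbf X$ has heavier noise than $\mathbf X$ itself.

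**Theorem 3.** *Consider undated records from a stable VAR($q$) model with non-negative coefficients and real-valued noise satisfying (A1).*

1. *If $\mathbf X$ causes $\mathbf Y$ and (G) holds, then $\hat\Gamma_{\mathbf X\to\mathbf Y}\ge1-1/\log n$ w.o.p.*
2. *Suppose that $\mathbb P(\varepsilon_0^X>x)$ is regularly varying. Suppose also that $\mathbb P(|\varepsilon_0^k|>x)=O(\mathbb P(\varepsilon_0^X>x))$ when $k$ is $\mathbf X$ or an ancestor of $\mathbf X$. If $\mathbf X$ does not cause $\mathbf Y$, then $\hat\Gamma_{\mathbf X\to\mathbf Y}\le1-c$ w.o.p.*

The proof is in Appendix B.

### 3.2 Two obstructions

**Example 1 (Gaussian noise).** Let $X_t$ and $\varepsilon_t$ be iid standard normal, and let $Y_t=\delta X_{t-1}+\sqrt{1-\delta^2}\,\varepsilon_t$. With $a_i=i$ and $b_j=j+1$, the law of the records is symmetric in the two series. The direction is therefore not identifiable, so the tail assumption cannot simply be removed.

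**Example 2 (Missed responses).** Let $X_t$ be iid and $Y_t=X_{t-1}+\varepsilon_t$. If both series are read at even times, the records are independent. So (G) cannot simply be removed either.

### 3.3 The price of a missing clock

**Model 1.** Let $X_t=\varepsilon^X_t$ and $Y_t=\delta\sqrt{X_{t-1}}+\varepsilon^Y_t$. Both noise variables have density $f(x)=12x^2(1+x)^{-5}$ on $(0,\infty)$, with tail index 2. The effect is read at times $b_j=j+1$. The cause is read on an unknown clock with $a_0=0$ and gaps in $\{1,2\}$. In the *reversed model*, the two series exchange roles.

**Theorem 4.** *In Model 1, let $\delta=\delta_n\to0$ be positive.*

1. *If $\delta_n\sqrt{\log n}/(\log\log n)^{5/2}\to\infty$, then $\hat\Gamma_{\mathbf X\to\mathbf Y}=1$ and $\hat\Gamma_{\mathbf Y\to\mathbf X}<1$ w.o.p.*
2. *If $\delta_n\sqrt{\log n}\,\log\log n\to0$, then every test of Model 1 against the reversed model has worst-case error probabilities whose sum is at least $1-o(1)$. The worst case is over the clocks and over $\varphi,\psi$. The same holds for testing Model 1 against two independent iid series.*

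The proof is in Appendix B. With known dates, the lagged covariance in (10) reveals the direction as soon as $\delta\sqrt n\to\infty$. In this model, $n$ undated readings are thus worth about $\log n$ dated ones.

## 4 Estimating the alignment

Put

$$N=\lfloor n^{1/\lambda^4}\rfloor,\qquad \ell=N^{120\lambda},\qquad p=N^2\ell,\qquad k_0=N/100^\lambda.$$

We will use the elementary facts

$$p\le n^{122/\lambda^3},\qquad p\tau_Y\to0,\qquad \frac{\log n}{2\lambda^4}\le\log N\le e^\lambda,\qquad \frac N{\lambda^\lambda}\to\infty,\qquad \frac{k_0}{\log n}\to\infty.$$

Cut each record into consecutive *blocks* of $\ell$ readings, and group the blocks into *cells* of $N$ blocks. The *window* of reading $i$ consists of the complete cells whose index is within $N$ of $\lceil i/(N\ell)\rceil$.

Fix levels $u,v$ in $\mathcal U=\{2^{-1},\dots,2^{-\lambda}\}$. A cell of $x$ and a cell of $y$ have *scores* $\xi,\eta\in\mathbb R^N$, given by

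$$\xi_k=\ell^{-1/2}\sum_{i\in\text{block }k}\big(\mathbf 1\{\hat u_i\le u\}-u\big),\qquad \eta_l=\ell^{-1/2}\sum_{j\in\text{block }l}\big(\mathbf 1\{\hat v_j\le v\}-v\big).$$

Define

$$T(\xi,\eta)=\sum_{\substack{1\le k_1<\dots<k_\lambda\le N\\ 1\le l_1<\dots<l_\lambda\le N}}\frac{\prod_{m=1}^\lambda\xi_{k_m}\eta_{l_m}}{\prod_{m=2}^\lambda(k_m-k_{m-1}+l_m-l_{m-1})}.$$

**Definition 4.** A pair of cells is *flagged* if $|T(\xi,\eta)|\ge H$, where $H=N(\lambda\log N)^{\lambda/2}$. A *chain* is a sequence of flagged pairs in which both cell indices increase strictly. We write $i\sim j$ if, for some $u,v\in\mathcal U$, the windows of $i$ and $j$ contain a chain of length at least $k_0$.

Both $T$ and the longest chain are computed by dynamic programming.

Let $c_{u,v}(h)=\operatorname{cov}(\mathbf 1\{U_0\le u\},\mathbf 1\{V_h\le v\})$. The signal condition is as follows.

- **(S)** There are $u,v\in\mathcal U$ and $r=r_n$ with $r\sqrt{\log n}/\lambda^{5/2}\to\infty$ such that $\sum_{j\in\mathbb Z}c_{u,v}(b_j-t)\ge r$ for all $t\in\mathbb Z$.

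Any fixed $r>0$ qualifies. The next theorem needs neither a causal model nor heavy tails.

**Theorem 5 (Synchronization).** *Let $(\mathbf X,\mathbf Y)$ be stationary and geometrically mixing, with continuous margins, and recorded as in Definition 2. The following hold w.o.p., simultaneously for all $i,j$.*

1. *If $i\sim j$, then $|a_i-b_j|\le5Lp$.*
2. *Under (S), if $|a_i-b_j|\le p/2$ and $[a_i-p,a_i+p]\subset O$, then $i\sim j$.*

*The error bounds depend only on $L$, the mixing constants and the sequence $(r_n)$.*

The proof is in Appendix B. Under (S), the records are thus aligned to within $n^{o(1)}$ time units throughout the interior of their overlap.

## 5 Conclusion

In positive heavy-tailed networks satisfying (G), the ranks of two undated records determine whether one series causes the other. The result allows nonlinear links, feedback and hidden confounders with heavier tails. Theorem 4 shows that the loss of the clock is costly: in Model 1, the required record length is $\exp(\delta^{-2+o(1)})$.

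Our constants were chosen for short proofs. The guarantees take effect only at sample sizes far beyond practice, and we make no claim about finite-sample performance. A practical version of the alignment remains to be developed. Clocks that depend on the process, and links of both signs, are also not covered by the identification results.

## Appendix A. Auxiliary propositions

We use four known results.

- **Decoupling** (Yu, 1994). Restrict a stationary process to $m$ time intervals at mutual distances at least $h$. The joint law of the restrictions is within $m\beta(h)$, in total variation, of the product of their laws.
- **Yurinskii's coupling** (Pollard, 2002, Chapter 10). Let $\zeta_m$ be independent centred vectors in $\mathbb R^D$, and let $\Delta>0$. Put $Q=D\Delta^{-3}\sum_m\mathbb E|\zeta_m|^3$. The sum $\sum_m\zeta_m$ can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $3\Delta$ with probability at most $C_0Q(1+|\log Q|/D)$. The constant $C_0$ is absolute.
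- **Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $T$ of degree at most $2\lambda$ in jointly Gaussian variables satisfies $\|T\|_4\le3^\lambda\|T\|_2$. By the Paley–Zygmund inequality,
$$\mathbb P\big(|T|\ge\tfrac12\|T\|_2\big)\ge\tfrac9{16}\,81^{-\lambda}.\tag{1}$$
- **Cube slicing** (Ball, 1989). Central sections of a unit cube of codimension $k$ have volume at most $2^{k/2}$. Parallel sections are no larger, by the Brunn–Minkowski inequality. Hence, if $\omega$ is uniform on a unit cube and $\mathbf B$ has $k$ linearly independent rows, the density of $\mathbf B\omega$ is at most $2^{k/2}\det(\mathbf B\mathbf B^\top)^{-1/2}$.

**Proposition 1.** *A heavy-tailed network has a unique stationary Markov solution, and it is geometrically mixing. Its margins are continuous. For some $B$ and all large $x$,*

$$x^{-B}\le\mathbb P(W_0^k>x)\le\mathbb P(|W_0^k|>x)\le x^{-1/B}.\tag{2}$$

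*Proof.* Let $P$ be the transition kernel of $(\mathbf W_t,\dots,\mathbf W_{t-q+1})$. Let $\mathbf A$ be the companion matrix from (A2), and choose $\varrho<1$ above its spectral radius. The positive vector $\pi^\top=\sum_{m\ge0}\varrho^{-m}\mathbf 1^\top\mathbf A^m$ satisfies $\pi^\top\mathbf A\le\varrho\pi^\top$. Put $\theta=1/(2A)$ and $\Psi(z)=(\pi^\top|z|)^\theta$, with absolute values taken coordinatewise. Subadditivity of $x^\theta$ gives $P\Psi\le\varrho^\theta\Psi+C$.

The links are bounded on bounded sets. Starting from such a set, the next observation therefore has a density bounded below on a fixed cube with large positive coordinates. Repeating this $q$ times shows that $P^q$ has a uniform minorization on each sublevel set of $\Psi$.

These drift and minorization conditions are the hypotheses of Harris' theorem (Hairer and Mattingly, 2011). It gives a unique invariant law $\mu$ for $P^q$, hence for $P$, with $\mu\Psi<\infty$ and

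$$\|P^h(z,\cdot)-\mu\|_{TV}\le Ce^{-ch}(1+\Psi(z)).$$

Integrating against $\mu$ gives geometric mixing.

The upper bound in (2) follows from $\mu\Psi<\infty$. Continuity and the lower bound follow from (A1), because $W^k_0-\varepsilon^k_0$ is independent of $\varepsilon^k_0$. ∎

**Proposition 2.** *Consider a stationary geometrically mixing process. Let $(E_t)$ be the time shifts of an event determined by the process on $[-n^{1/20},n^{1/20}]$. For any fixed set $S$ of $k$ times, with $\sqrt n\le k\le n$, w.o.p.*

$$\Big|\frac1k\sum_{t\in S}\mathbf 1_{E_t}-\mathbb P(E_0)\Big|\le k^{-2/5}.$$

*The error bound is uniform in $S$ and $E_0$. In the setting of Theorem 5, w.o.p.*

$$\max_i|\hat u_i-U_{a_i}|\le n^{-1/3},\qquad\max_j|\hat v_j-V_{b_j}|\le n^{-1/3},\tag{3}$$

*and in every run the proportion of extreme readings lies in $[\tau_X/3,3\tau_X]$.*

*Proof.* Let $h=\lceil n^{1/20}\rceil$. Order $S$ and split it into $3h$ classes by position modulo $3h$. Within a class, the events depend on intervals at distance at least $h$. By decoupling and Hoeffding's inequality, a class average deviates by more than $k^{-2/5}$ with probability at most

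$$n\beta(h)+2\exp\big(-2\lfloor k/(3h)\rfloor k^{-4/5}\big)\le C\exp(-cn^{1/20}).$$

A union bound over the classes proves the first claim.

For (3), apply it to $\{U_t\le m/n\}$ and $\{V_t\le m/n\}$ for $0\le m\le n$, and use monotonicity. For the last claim, apply it on every run to $\{U_t\le\tau_X/2\}$ and $\{U_t\le2\tau_X\}$. Then use (3) and $\tau_X=n^{-o(1)}$. ∎

In the next two propositions we assume the setting of Theorem 5 and fix $u,v$. Whenever (S) is assumed, these are its levels. *Ideal* scores, flags and chains are defined with $U_{a_i},V_{b_j}$ in place of $\hat u_i,\hat v_j$.

The *span* of the readings $i,\dots,i'$ is the integer interval $[a_i,a_{i'+1})$, and likewise for $b$. The span of a block has between $\ell$ and $L\ell$ points.

Put $\sigma^2=\sum_{h\in\mathbb Z}\beta(|h|)$. Indicators at lag $h$ have covariance at most $\beta(|h|)$ in absolute value. A sum of exceedance indicators at $k$ distinct times therefore has variance at most $\sigma^2k$.

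**Proposition 3.** *The ideal scores $(\xi,\eta)$ of any pair of cells can be coupled with a centred Gaussian vector $(\xi',\eta')$ so that*

$$\mathbb P\big(|T(\xi,\eta)-T(\xi',\eta')|>1\big)\le C/N.$$

*Each of $\xi'$ and $\eta'$ has independent coordinates with variances at most $\sigma^2$. Moreover:*

1. *If the spans of the cells are disjoint, then $\xi'$ and $\eta'$ are independent.*
2. *Under (S), $\operatorname{cov}(\xi'_k,\eta'_l)\ge0$ for all $k,l$. This covariance is at least $r/(8L)$ if the spans of the two blocks share at least $\ell/3$ points.*

*Proof.* Extend both block partitions to all indices in $\mathbb Z$. Cut the time axis into segments of $w=\ell^{1/4}$ points, separated by gaps of $\ell^{1/8}$ points. Keep a segment if it lies in the span of a single $x$-block and in the span of a single $y$-block. Delete from the scores all terms whose times lie outside the kept segments.

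A block span meets $O(L)$ block boundaries, so each score loses at most $C\ell^{7/8}$ terms. Put $\Delta=\ell^{-1/24}=N^{-5\lambda}$. By Chebyshev's inequality, the deletion moves the score vector by more than $\Delta$ with probability at most $CN\ell^{-1/24}$.

Replace the kept segments by independent copies, at a cost of $CN\ell\beta(\ell^{1/8})$. The score vector becomes a sum of independent centred vectors $\zeta_m\in\mathbb R^{2N}$. Each $\zeta_m$ involves at most one $\xi$-coordinate and one $\eta$-coordinate. We have $|\zeta_m|\le2\ell^{-1/4}$ and $\sum_m\mathbb E|\zeta_m|^2\le2N\sigma^2$. Yurinskii's coupling applies with $Q\le CN^2\ell^{-1/8}$.

Outside an event of probability $C/N$, the vectors $(\xi,\eta)$ and $(\xi',\eta')$ are now within $4\Delta$, and all their coordinates are at most $N$ in absolute value. The form $T$ has at most $N^{2\lambda}$ monomials, of degree $2\lambda$ and with coefficients at most 1. Its two values thus differ by at most

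$$N^{2\lambda}\cdot2\lambda N^{2\lambda-1}\cdot4N^{-5\lambda}\le1.$$

The statements on independence and variances follow from the structure of the $\zeta_m$.

For the second item, $\ell\operatorname{cov}(\xi'_k,\eta'_l)$ is a sum over the kept segments $I$ that lie in both spans. At most $|h|$ points $t\in I$ have $t+h\notin I$. By (S), the term of a segment $I$ is therefore

$$\sum_{a_i\in I}\sum_{b_j\in I}c_{u,v}(b_j-a_i)\ge r\lfloor w/L\rfloor-\sum_h|h|\beta(|h|)\ge\frac{rw}{2L}.$$

An interval of at least $\ell/3$ points contains at least $\ell/(4w)$ segments, which gives the claim. ∎

**Proposition 4.** *If the spans of two cells are disjoint, the pair is ideally flagged with probability at most $(C/\lambda)^\lambda$. If (S) holds and the spans share at least $N\ell/3$ points, this probability is at least $\frac12\,81^{-\lambda}$.*

*Proof.* Write $T'=T(\xi',\eta')$. In the first case the monomials of $T'$ are orthogonal. Since $\sum_{k,l=1}^N(k+l)^{-2}\le\log(2N)$,

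$$\mathbb E T'^2\le\sigma^{4\lambda}N^2(\log 2N)^{\lambda-1}.$$

Hence $\mathbb P(|T'|\ge H-1)\le4(2\sigma^4/\lambda)^\lambda$. Proposition 3 adds only $C/N$.

In the second case, put $M=\lfloor N/(6L)\rfloor$. In the common span, choose $M$ intervals of $\ell$ points whose left endpoints are $2L\ell$ apart. Block boundaries cut each interval into at most three pieces. The $m$-th interval therefore yields blocks $k(m)$ and $l(m)$ whose spans share at least $\ell/3$ points. For $m<m'$, both $k(m')-k(m)$ and $l(m')-l(m)$ lie in $[1,4L(m'-m)]$.

Wick's formula expresses $\mathbb ET'$ as a sum of products of covariances, all of which are non-negative. Keep only the monomials built from the pairs $(k(m),l(m))$. In each of them, keep only the pairing of $\xi'_{k(m)}$ with $\eta'_{l(m)}$. This gives

$$\mathbb ET'\ge\Big(\frac r{8L}\Big)^\lambda\sum_{1\le m_1<\dots<m_\lambda\le M}\ \prod_{s=2}^\lambda\frac1{8L(m_s-m_{s-1})}.$$

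Restrict the sum to $m_1\le M/2$ and to increments at most $M/(2\lambda)$. Using $\log N\le e^\lambda$, we get

$$\mathbb ET'\ge\Big(\frac r{8L}\Big)^\lambda\Big\lfloor\frac M2\Big\rfloor\Big(\frac{\log(M/(2\lambda))}{8L}\Big)^{\lambda-1}\ge N(cr\log N)^\lambda.$$

Thus $\mathbb ET'/H\ge(cr\sqrt{\log n}/\lambda^{5/2})^\lambda\to\infty$. In particular, $\|T'\|_2\ge2(H+1)$. Now apply (1) and Proposition 3. ∎

The next proposition shows that extremes supply the signal (S), whatever happens in the body of the distribution.

**Proposition 5.** *Assume the hypotheses of Theorem 1 or of Theorem 3(1). There are a finite set $\mathcal H$ of lags and $\kappa'>0$ with the following properties. Every translate $t+\mathcal H$ contains some $b_j$. For small $u$, the quantity*

$$\rho(u)=\mathbb P\Big(\max_{h\in\mathcal H}V_h>u^{\kappa'}\ \Big|\ U_0\le u\Big)$$

*is zero in the positive case and at most $u^c$ in the linear case. Moreover, (S) holds with fixed $u,v,r$.*

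*Proof.* Let $h_0$ be the total lag of a path from $\mathbf X$ to $\mathbf Y$. If one of the two has a lag-one edge to itself, take $\mathcal H=\{h_0,\dots,h_0+L-1\}$. Otherwise take $\mathcal H=\{h_0\}$. By (G), every translate of $\mathcal H$ meets the clock $b$. Each $h\in\mathcal H$ is the total lag of a directed walk from $\mathbf X$ to $\mathbf Y$.

For small $u$, the event $\{U_0\le u\}$ has the form $\{X_0\ge x\}$, where $x\ge u^{-1/B}$ by (2).

In the positive case, (A3) along the walk gives $Y_h\ge x^{\kappa^h}$ on this event. By (2), $V_h\le u^{\kappa'}$ with $\kappa'=\kappa^{h_0+L}/B^2$.

In the linear case, substitution along the walk gives $Y_h=\gamma X_0+R$ with $\gamma>0$. Both $R$ and $X_0$ are non-negative linear combinations of the noise variables. Increasing events of independent variables are positively correlated, a fact used in the same way by Bodik et al. (2021, Proposition 1). Together with (2), this gives

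$$\mathbb P(R\le-\gamma x/2\mid X_0\ge x)\le\mathbb P(R\le-\gamma x/2)\le x^{-c}.$$

Outside this event, $Y_h\ge\gamma x/2\ge\sqrt x$. So we may take $\kappa'=1/(2B^2)$.

For (S), take $u$ dyadic, and let $v$ be the dyadic number in $[u^{\kappa'},2u^{\kappa'})$. For $h\in\mathcal H$ we have $c_{u,v}(h)\ge u(1-\rho(u)-v)$. For all $h$ we have $c_{u,v}(h)\ge-\min\{uv,\beta(|h|)\}$. Therefore

$$\sum_jc_{u,v}(b_j-t)\ge u\Big(1-\rho(u)-v-Cv\log\frac1{uv}\Big).$$

The right side is at least $u/2$ for a sufficiently small fixed $u$. ∎

The lower bound needs a random clock whose independent copies seldom agree.

**Proposition 6.** *There is a random clock $a$, with $a_0=0$ and gaps in $\{1,2\}$, such that for an independent copy $a'$ and every $k\ge1$,*

$$\sum_{\substack{S\subset\{1,\dots,n\}\\|S|=k}}\mathbb P(a_i=a'_i\text{ for all }i\in S)\le\big(C\log n\,(\log\log n)^2\big)^k.\tag{4}$$

*Proof.* **Construction.** Let $J=\lfloor\log_2n\rfloor+1$. For $1\le m\le J$, let $2^{\nu(m)}$ be the largest power of two dividing $m$. Put

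$$\gamma_m=\frac{2^{\nu(m)}}{2J(1+\log_2J)},\qquad h_m=2^{m-3}.$$

Each value of $\nu$ contributes at most $J$ to $\sum_m2^{\nu(m)}$, so $\sum_m\gamma_m\le\frac12$. Any $s$ consecutive integers include a multiple of a power of two exceeding $s/2$. Hence

$$\max_{m'\le m\le m''}\gamma_m\ge\frac{1+m''-m'}{4J(1+\log_2J)}.\tag{5}$$

Let $\Lambda(x)=(1-|x|)_+$, and let $\mathbf v(t)$ be the vector with coordinates $\gamma_mh_m\Lambda(t/h_m-e)$, for $1\le m\le J$ and $e\in\mathbb Z$. Let $\omega$ have iid coordinates, uniform on $[-\frac12,\frac12]$. The function $t\mapsto\langle\mathbf v(t),\omega\rangle$ is $\frac12$-Lipschitz. Thus

$$a_i=\big\lfloor\tfrac32i+\langle\mathbf v(i)-\mathbf v(0),\omega\rangle\big\rfloor$$

is a clock of the required kind. Only finitely many coordinates matter for $0\le i\le n$.

**Reduction to a determinant.** Let $S=\{i_1<\dots<i_k\}$ and $i_0=0$. Let $\mathbf B$ have rows $\mathbf v(i_j)-\mathbf v(0)$. Given $a'$, agreement on $S$ confines $\mathbf B\omega$ to a unit cube. Cube slicing gives

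$$\mathbb P(a=a'\text{ on }S)\le2^{k/2}\det(\mathbf B\mathbf B^\top)^{-1/2}.\tag{6}$$

Define the scale $m_j$ of the $j$-th gap by $2^{m_j-1}\le i_j-i_{j-1}<2^{m_j}$. List the indices $j$ by decreasing scale, breaking ties from left to right. Among the indices listed before $j$, take the nearest one on each side, where it exists. The later-listed of these is the *parent* of $j$. This defines a binary tree, the Cartesian tree of the scales. Let $M_j\ge m_j$ be the scale of the parent, with $M_j=J$ at the root.

Let $\mathcal P_j$ consist of $0$ and the points $i_l$ with $l$ listed before $j$. By the Gram–Schmidt process,

$$\det(\mathbf B\mathbf B^\top)^{1/2}\ge\prod_jD_j,\qquad D_j=\operatorname{dist}\big(\mathbf v(i_j),\operatorname{span}\{\mathbf v(t'):t'\in\mathcal P_j\}\big).$$

**A bound on $D_j$.** Put $t=i_j$, and let $t^-$ be the largest point of $\mathcal P_j$ below $t$. Then $t-t^-\ge2^{m_j-1}$. Every other point of $\mathcal P_j$ is separated from $t$ by a gap of scale at least $M_j$. It is therefore at distance at least $2^{M_j-1}$ from $t$.

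Choose $m\in[m_j,M_j]$ with the largest $\gamma_m$. Write $h=h_m$ and $t/h=e+x$, with $e\in\mathbb Z$ and $0\le x<1$. Project onto the coordinates $(m,e-1),(m,e),(m,e+1)$, and divide by $\gamma_mh$.

Points of $\mathcal P_j$ other than $t^-$ are at least $4h$ from $t$, so their vectors project to zero. The vector $\mathbf v(t)$ becomes $(0,1-x,x)$. With $s=(t-t^-)/h$, there are three cases for $\mathbf v(t^-)$.

- If $t^-/h=e+y$ with $y\ge0$, it becomes $(0,1-y,y)$. The cross product of the two vectors has norm $x-y=s$.
- If $t^-/h=e-y$ with $0<y\le1$, it becomes $(y,1-y,0)$. The cross product has $\ell^1$-norm $x+y-xy\ge s/2$, hence Euclidean norm at least $s/4$.
- If $t^-/h<e-1$, it becomes a multiple of $(1,0,0)$. The distance from $(0,1-x,x)$ to its span is at least $1/\sqrt2$.

The image of $\mathbf v(t^-)$ has norm at most 1. In every case the distance to its span is thus at least $\min(1,s)/4$. By (5),

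$$D_j\ge\frac{\gamma_m}4\min(h,t-t^-)\ge\frac{c\,2^{m_j}(1+M_j-m_j)}{J\log J}.\tag{7}$$

**Summation.** The gaps determine $S$, and at most $2^m$ gap lengths have scale $m$. By (6) and (7), the left side of (4) is at most

$$(CJ\log J)^k\sum_{m_1,\dots,m_k}\prod_j\frac1{1+M_j-m_j}.$$

There are at most $4^k$ binary trees on $k$ nodes, and the shape of the tree determines its left-to-right labelling. For a fixed tree, sum over the scales from the leaves towards the root. Each summation contributes at most $1+\log J$. This proves (4). ∎

## Appendix B. Proofs

### Proof of Theorem 5

**Ranks.** Call a cell *critical* if it contains a reading whose value $U_{a_i}$ (or $V_{b_j}$) is within $n^{-1/3}$ of a point of $\mathcal U$. A cell is critical with probability at most $2\lambda N\ell n^{-1/3}\le n^{-1/4}$.

Cells of one record whose indices have the same parity are at least $N\ell$ apart in time. By decoupling, a given window contains at least $k_0/4$ critical cells with probability at most

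$$2(3Nn^{-1/4})^{k_0/8}+6N\beta(N\ell).$$

So w.o.p. no window does. Under (3), actual and ideal scores agree in non-critical cells. A chain uses each cell at most once. Hence, w.o.p., the lengths of the longest actual and ideal chains differ by at most $k_0/2$, for all pairs of windows and all levels.

**Part 1.** Fix $u,v$ and $i,j$ with $|a_i-b_j|>5Lp$. The spans of the two windows lie within $2Lp$ of $a_i$ and of $b_j$, respectively. They are therefore more than $Lp$ apart.

An ideal chain of length at least $k_0/2$ contains a subchain of length $k=\lceil k_0/8\rceil$ on which both cell indices have constant parity. Fix these parities and replace the cells concerned by independent copies. This costs at most $6N\beta(N\ell)$.

Along any increasing sequence of pairs, the flags are now independent, because they involve distinct cells. By Proposition 4, each has probability at most $(C/\lambda)^\lambda+2\beta(N\ell)$, and the second term is negligible. The number of increasing sequences of length $k$ is at most

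$$\binom{3N}k^2\le(24e\cdot100^\lambda)^{2k}.$$

The probability that one of them is a chain is thus at most

$$\big(C\,10^{4\lambda}(C/\lambda)^\lambda\big)^k\le e^{-k}.$$

Since $k/\log n\to\infty$, we may take a union bound over $i,j,u,v$ and the parities. Together with the first step, this proves Part 1.

**Part 2.** In $[a_i-p/4,a_i+p/4]$, choose $\lfloor N/(8L)\rfloor$ intervals of $N\ell$ points whose left endpoints are $4LN\ell$ apart. Cell boundaries cut each interval into at most three pieces. Each interval therefore yields a pair of cells whose spans share at least $N\ell/3$ points.

These cells are complete, because their spans lie in $[a_i-p,a_i+p]\subset O$. Their indices are within $3N/4+1\le N$ of the indices of the cells of $i$ and $j$. So they belong to the two windows.

Different pairs are at least $N\ell$ apart in time, and we decouple them. By Proposition 4, the expected number of ideal flags among them is at least $cN81^{-\lambda}\ge4k_0$. By the Chernoff bound, there are at least $2k_0$ ideal flags, except with probability $e^{-k_0/2}+N\beta(N\ell)$. They form an ideal chain. The first step and a union bound over $i,j$ complete the proof. ∎

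### Proof of Theorems 1 and 3(1)

By Propositions 1 and 5, both parts of Theorem 5 apply. Since $O$ has length at least $n^{2/3}$, there is a non-random run $R$ with $[a_i-p,a_i+p]\subset O$ for all $i\in R$. For each $i\in R$ there is an observed reading $j$ with $b_j-a_i\in\mathcal H$. W.o.p., all these pairs satisfy $i\sim j$, and the conclusions of Proposition 2 hold.

Suppose that $i\in R$ is extreme and unanswered. By (3), $U_{a_i}\le2\tau_X$ and $V_{b_j}>\tau_Y/2\ge(2\tau_X)^{\kappa'}$. So the event

$$\Big\{U_t\le2\tau_X,\ \max_{h\in\mathcal H}V_{t+h}>(2\tau_X)^{\kappa'}\Big\}\tag{8}$$

occurs at $t=a_i$. Its probability is $2\tau_X\rho(2\tau_X)$.

In a positive network this probability is zero. The run contains extreme readings by Proposition 2, so $\hat\Gamma_{\mathbf X\to\mathbf Y}=1$.

In the linear case, Proposition 2 applied to (8) gives, w.o.p.,

$$1-\hat\Gamma_{\mathbf X\to\mathbf Y}\le\frac{2\tau_X\rho(2\tau_X)+n^{-1/5}}{\tau_X/3}\le\frac1{\log n}.\qquad∎$$

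### Proof of Theorems 2 and 3(2)

Choose $z=z_n$ with $\mathbb P(X_0>z)=\tau_X/2$. By (2), $z\to\infty$ and $z=n^{o(1)}$. Define

$$E_t=\{\varepsilon^X_t>2z\}\cap\{X_t-\varepsilon^X_t\ge-z\}\cap\{V_s>2\tau_Y\text{ for all }|s-t|\le5Lp\}.$$

The equations of $\mathbf Y$ and its ancestors form a closed system that does not contain $\mathbf X$. The last two events are therefore determined by $(\mathbf W_s)_{s<t}$ and by noise variables of other components at times $s\ge t$. They are jointly independent of $\varepsilon^X_t$.

Their intersection has probability $1-o(1)$, because $z\to\infty$ and $p\tau_Y\to0$. Hence, by (A1),

$$\mathbb P(E_t)=(1-o(1))\,\mathbb P(\varepsilon^X_0>2z)\ge n^{-o(1)}.$$

By Proposition 2, w.o.p. the event $E_{a_i}$ occurs for a proportion at least $\frac12\mathbb P(\varepsilon^X_0>2z)$ of the indices in every run. Each such index is extreme by (3). It is unanswered by (3) and Theorem 5(1). Extreme readings make up at most $3\tau_X$ of each run. Thus

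$$1-\hat\Gamma_{\mathbf X\to\mathbf Y}\ge\frac{\mathbb P(\varepsilon^X_0>2z)}{12\,\mathbb P(X_0>z)}>0,\tag{9}$$

which proves Theorem 2.

In Theorem 3(2), $X_0$ is a linear combination of noise variables with geometrically decaying coefficients. Their absolute values are stochastically dominated by one non-negative regularly varying variable with tail $\min\{1,C\,\mathbb P(\varepsilon^X_0>x)\}$. A geometrically weighted sum of iid copies of that variable has a tail asymptotically proportional to its own (Resnick, 1987, Lemma 4.24). Therefore $\mathbb P(X_0>z)\le C\,\mathbb P(\varepsilon^X_0>z)$. By regular variation, the right side of (9) is bounded away from zero. ∎

### Proof of Theorem 4

**Part 1.** The process is 1-dependent, and (2) holds uniformly in $\delta\le1$. The proof of Theorem 2, with the series exchanged, gives $\hat\Gamma_{\mathbf Y\to\mathbf X}<1$ w.o.p.

Take $u=v=\frac12$, and let $m_X,m_Y$ be the medians. Then $c_{u,v}(h)=0$ for $h\ne1$. The function $G(x)=\mathbb P(\varepsilon_0^Y>m_Y-\delta\sqrt x)$ is non-decreasing. As $\delta\to0$ we have $m_Y\to m_X$, and $f$ is continuous and positive at $m_X$. Hence

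$$c_{u,v}(1)\ge\tfrac14\,\mathbb P(X_0>2m_X\mid X_0>m_X)\,\big(G(2m_X)-G(m_X)\big)\ge c\delta.\tag{10}$$

So (S) holds with $r=c\delta$.

If $U_t\le2\tau_X$, then $X_t\ge c\tau_X^{-1/2}$. Since $\delta\ge1/\log n$, this gives $Y_{t+1}\ge\tau_X^{-1/5}$. Therefore $V_{t+1}\le C\tau_X^{2/5}\le\tau_Y/2$. As in the proof of Theorem 1, all extreme readings in an interior run are answered w.o.p.

**Part 2.** Let $g$ be the copula density of $(X_0,Y_1)$, and put $\chi^2=\iint g^2-1$. We first show that $\chi^2\le C\delta^2$. With $S=\delta\sqrt{X_0}$,

$$\chi^2=\int_0^\infty\frac{\operatorname{var}f(y-S)}{\mathbb Ef(y-S)}\,dy.$$

For $y<2\delta$, the integrand is at most $\sup_{x\le y}f(x)\le12y^2$. For $y\ge2\delta$, we have $f(y-S)\ge f(y)/4$ on $\{X_0\le1\}$, so the denominator is at least $cf(y)$. Thus

$$\chi^2\le32\delta^3+C\,\mathbb ED(S),\qquad D(s)=\int_0^\infty\frac{(f(y-s)-f(y))^2}{f(y)}\,dy.$$

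For $s\le1$, the bound $|f'(x)|\le Cx(1+x)^{-5}$ gives $|f(y-s)-f(y)|\le Csy(1+y)^{-5}$. Hence $D(s)\le Cs^2$. For $s>1$,

$$D(s)\le\sup_x\frac{f(x)}{f(x+s)}\le(1+s)^3.$$

Since $\mathbb EX_0^{3/2}<\infty$, we obtain $\chi^2\le C\delta^2$.

Now take $\varphi=F_X$ and $\psi=F_Y$. Let $\mathbb Q$ be the law of $2n$ independent uniform variables. Under the clock $a$, the records have density

$$\mathcal L_a=\prod_{i\ge1:\,a_i\le n}g(x_i,y_{a_i})$$

with respect to $\mathbb Q$.

For two clocks $a,a'$, form the bipartite graph with edges $(i,a_i)$ and $(i,a'_i)$. Its components are paths and cycles. On a cycle, both clocks are increasing bijections between the same two finite sets, so they coincide. Every cycle is thus a double edge.

A path integrates to 1, as one sees by integrating out its end vertices in turn. A double edge integrates to $1+\chi^2$. Therefore

$$\mathbb E_{\mathbb Q}\mathcal L_a\mathcal L_{a'}\le(1+\chi^2)^{\#\{1\le i\le n:\ a_i=a'_i\}}.$$

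Average over the random clock of Proposition 6, and expand the power as a sum over subsets. By (4),

$$\mathbb E_{\mathbb Q}(\mathbb E_a\mathcal L_a)^2\le\sum_{k\ge0}\big(C\delta^2\log n\,(\log\log n)^2\big)^k\longrightarrow1.$$

The total variation distance between the mixture and $\mathbb Q$ therefore tends to zero. By symmetry, the same is true for the reversed model. Worst-case error probabilities are at least the error probabilities under these mixtures, which proves both claims. ∎
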